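# A NEARLY LINEAR NUMBER OF LINE MINIMIZATIONS FOR CONVEX FUNCTIONS WITH BAND STRUCTURE

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

Results on the cost of minimization without derivatives fall into two groups. The first concerns quadratic functions, for which the methods of conjugate directions [1, 2] use about $n^2$ function values. Sloboda [1] showed that a band structure reduces this number to a multiple of $n$, for example to $5n-2$ in the tridiagonal case. His method needs only line minimizations, so it applies to increasing functions of a quadratic as well.

The second group concerns arbitrary convex functions. Up to logarithms, $n^2$ values suffice for high accuracy [3, 4], and this many are necessary [5, 6, 7]. Methods that only compare values are known for smooth convex functions. Their cost is either a higher power of $n$, or it grows polynomially with the reciprocal accuracy or the condition number [8, 9].

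We show that the saving found in [1] extends, up to logarithms, to all convex functions of fixed bandwidth. Neither smoothness nor a condition number is involved, and line minimizations alone still suffice.

Let $Q=[0,1]^n$, and let $f:Q\to[0,1]$ be continuous and convex, with minimum $f^*$. We say that $f$ has *pattern* $\Gamma$, a graph on $\{1,\dots,n\}$, if $f$ is a sum of terms each depending only on the variables of a clique of $\Gamma$. The terms are unknown and need not be convex. For twice continuously differentiable $f$, this means that the off-diagonal entries of the Hessian vanish outside $\Gamma$.

An *elimination forest* of $\Gamma$ is a rooted forest on the same vertices in which adjacent vertices of $\Gamma$ are *comparable*, that is, one is an ancestor of the other. Let $A(v)$ consist of $v$ and its ancestors. The *height* is $D=\max_v|A(v)|$.

A *line minimization* returns a minimizer of $f$ on a given chord of $Q$, without its value. A *comparison* tells whether $f(x)\le f(y)$.

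**Theorem 1.** *Let $n\ge2$, $0<\varepsilon\le 1/2$ and $\Lambda=\ln(n/\varepsilon)$. Let a graph $\Gamma$ of maximum degree $\Delta$ be given, together with an elimination forest of height $D$. There are randomized algorithms which, for every continuous convex $f:Q\to[0,1]$ with pattern $\Gamma$, find with probability at least $2/3$ a point with $f\le f^*+\varepsilon$, using*

a) *$O(nD^{18}\Lambda^{12})$ exact function values, or*

b) *$O(nD^{18}\Lambda^{13}+n(\Delta+1)^4\Lambda^2)$ exact line minimizations, or the same number of comparisons.*

A graph of treewidth $w$ has an elimination forest with $D\le(w+1)(1+\log_2n)$ [10]. For a $q$-diagonal pattern, repeated removal of the middle indices gives $D\le q(1+\log_2 n)$, and $\Delta<q$. All three counts are then $n(q\Lambda)^{O(1)}$. Theorem 6 shows that the exponent of $n$ cannot be lowered.

Only queries are counted. The arithmetic between queries is not claimed to be polynomial, and the algorithms are sequential.

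The closest published result is that of Dong, Jiang, Lee, Padmanabhan and Ye [11]. They minimize a sum of terms in few variables with nearly linearly many subgradients of individual terms. They allow any pattern, but every term must be convex and separately accessible. Convex decompositions are studied in [12], and explicitly given programs of small treewidth in [13]. Dynamic programming on a grid needs no such access, but it uses $n\cdot O(1/\varepsilon)^{w+1}$ values.

Our algorithm keeps a probability distribution for the minimizer and updates it by the regularized-leader rule [14]. Its regularizer combines a determinant with the power entropy of [15]. As in [16], probes are reweighted in a way that depends on the presumed minimizer. The main new steps are a system of conjugate directions for an arbitrary distribution (Theorem 2) and a cheap penalty involving only one path of the forest (Theorem 3).

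## MATHEMATICAL DESCRIPTION OF THE ALGORITHM

Let $M=\lceil 8/\varepsilon\rceil$. Divide $[0,1]$ into $M$ equal intervals, and mark in each the two points at distance $1/(4M)$ from its centre. Let $Y$ be the set of marked points. A *cell* is a product of $n$ such pairs. Let $\mathcal M$ be the set of mixtures of the uniform distributions on cells. The convex hull of $Y^n$ is $Q'=[\frac1{4M},1-\frac1{4M}]^n$.

If $x^*$ is a minimizer, then $f\le f^*+\varepsilon/2$ on the cube $(1-\varepsilon/4)x^*+(\varepsilon/4)Q$. This cube contains a cell. We fix one, call it the *good cell*, and denote its uniform distribution by $\mu^\circ$.

Let $\mathcal E_v$ be the space of affine functions of $x_{A(v)}$. For $\mu\in\mathcal M$ put $\|a\|=E_\mu|a|$. Within a cell the coordinates are independent and symmetric, so each linear coefficient of $a\in\mathcal E_v$ has modulus at most $4M\|a\|$. The sum $|a|_1$ of the moduli of all coefficients, including the constant, therefore satisfies

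$$|a|_1\le 9DM\|a\|. \tag{1}$$

Put $B=2(D+1)^2$ and $Z=9DMB$.

**Theorem 2.** *For every $\mu\in\mathcal M$ there are functions $z_v\in\mathcal E_v$, and functions $s_v$ of $x_{A(v)}$ on $Y^n$, such that*

$$|s_v|\le1,\qquad \|z_v\|\le B,\qquad E_\mu s_v=E_\mu z_v=0,\qquad E_\mu s_vz_u=\delta_{uv}\ \text{ for comparable } u,v. \tag{2}$$

Proof. Add a vertex $0$ above all roots. Let $\mathcal E_0$ be the constants and $q_0(a)=(E_\mu a)^2$.

In $\mathcal E_v$ choose an Auerbach basis, that is, a basis of unit vectors whose coefficient functionals have norm one. By the Hahn–Banach theorem these functionals have the form $a\mapsto E_\mu t_ja$, where $|t_j|\le 1$ and $t_j$ depends only on $x_{A(v)}$. With $v'$ the parent of $v$, define for every function $a$ on $Y^n$

$$q_v(a)=q_{v'}(a)+\sum_j(E_\mu t_ja)^2 .$$

Then $q_v(a)\le(D+1)^2\|a\|^2$ for all $a$, and $\|a\|^2\le(D+1)q_v(a)$ for $a\in\mathcal E_v$.

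Let $P_v$ be the $q_v$-orthogonal projection onto $\mathcal E_v$. Number the path from $0$ to $v$ by $0,1,\dots,d$, and put

$$R_v=I-(I-P_0)(I-P_1)\cdots(I-P_d).$$

This is a projection onto $\mathcal E_v$, and $R_uR_v=R_vR_u=R_u$ for every ancestor $u$ of $v$.

To bound its norm, put $a_d=a$ and $a_{j-1}=(I-P_j)a_j$. The forms increase along the path. With $q_{-1}=0$ we thus have

$$q_j(P_ja_j)=q_j(a_j)-q_j(a_{j-1})\le q_j(a_j)-q_{j-1}(a_{j-1}).$$

The sum over $j$ is at most $q_v(a)$. By the Cauchy–Schwarz inequality,

$$\|R_va\|\le\sum_j\|P_ja_j\|\le(D+1)\,q_v(a)^{1/2}\le(D+1)^2\|a\|.$$

Hence $R_v-R_{v'}$ is a projection of rank one and norm at most $B$. It has the form $a\mapsto(E_\mu s_va)z_v$, where $s_v$ is a combination of a constant and the functions $t_j$ of the path. Set $s_v=0$ where the marginal of $x_{A(v)}$ vanishes, and scale so that $\max|s_v|=1$. The norm of the projection is then $\|z_v\|$.

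These projections annihilate each other for distinct comparable vertices. They also annihilate, and are annihilated by, $R_0=E_\mu$. This gives (2). ∎

Put $m=E_\mu x$. Put $L_{uv}=E_\mu s_vx_u$ for $v\in A(u)$, and $L_{uv}=0$ otherwise. Then $x=m+Lz(x)$. By (1),

$$|z_v(x)|\le Z\ \text{ on } Q,\qquad \|L^{-1}\|_{\infty\to\infty}\le Z. \tag{3}$$

For $|\xi|_\infty\le1/D$ the point $m+L\xi$ lies in $Q'$, because its $u$-th coordinate is the weighted mean $E_\mu[x_u(1+\sum_{v\in A(u)}s_v\xi_v)]$.

Remark. Suppose $\mu$ were Gaussian with an inverse covariance of pattern $\Gamma$, and we took $s_v=z_v$. The columns of $L$ would then be conjugate directions of that matrix, in triangular form as in [1].

Throughout this section we put $F(\xi)=\lambda f(m+L\xi)$, where $\lambda\ge1$ is a fixed unknown constant. We assume a *slope oracle* which, at a point of differentiability, returns $(\nabla F(\xi),c)$ with error at most $\tau|c|_\infty$. It is realized in the next section.

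Every clique lies in some $A(v)$, and $x_{A(v)}$ depends only on $\xi_{A(v)}$. Consequently

$$\text{mixed second differences of } F \text{ in two incomparable variables vanish.} \tag{4}$$

*Level* $i$ is the set of $v$ with $|A(v)|=i$, and $\mathbf 1_i$ is its indicator vector. By (4), $F$ is additive in the variables of any one level. Convexity also gives $|\nabla F(\xi)|_1\le2D\lambda$ for $|\xi|_\infty\le1/(2D)$.

We use the parameters

$$G_0=\frac{\varepsilon}{4Z},\qquad k=\Big\lceil\log_2\frac{64D^3}{G_0}\Big\rceil,\qquad b=\frac{10^{-5}}{D^5k^3},\qquad r_j=2Dbj,\qquad \tau=\delta^5G_0,$$

where $\delta=(\varepsilon/n)^C$ with a sufficiently large absolute constant $C$. Note that $4\le k=O(\Lambda)$.

The next lemma is a form of $\ell_1$-sampling [17], based on Indyk's estimator [18].

**Lemma 1.** *Let $G\ge G_0$, and suppose that $(g,c)$ can be measured with error $\tau|c|_\infty$ for any $c$. With $O(\Lambda^4)$ measurements we can produce*

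a) *a number which, with probability at least $1-\delta$, lies between $|g|_1+G$ and $2(|g|_1+G)$;*

b) *if $|g|_1\le G$, a random index $u$ and sign $\sigma$ with $|E[4\sigma e_u]-g/G|_1\le2\delta$.*

Proof. Let $l=\lceil\log_2n\rceil$ and $w(I)=\sum_{u\in I}(|g_u|+G/n)$. Let $c$ have independent Cauchy entries on $I$ and vanish elsewhere. Then $(g,c)$ is $\sum_I|g_u|$ times a Cauchy variable.

Take the median of $O(l^2\Lambda)$ measured values of $|(g,c)|$ and add $|I|G/n$. With probability at least $1-\delta/(2l)$, this estimates $w(I)$ within a factor $e^{\pm1/(8l)}$. Indeed, the exact median concentrates by Hoeffding's inequality. Except with probability $\delta/(4l)$, no entry exceeds $\delta^{-3}$, and then the measurement errors are at most $\delta^2G$. A constant multiple of the estimate for the full index set gives a).

For b), halve the index set repeatedly. At each stage choose a half with probability proportional to its estimated weight. Let $u$ be the final index and $\pi$ the product of the probabilities used. Measure $g_u$, call the result $\hat g_u$, and put $y=\hat g_u/(\pi G)$. If $|y|>4$, replace $y$ by $0$. Let $\sigma$ be a random sign with mean $y/4$.

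If the estimates along the way are accurate, then $\pi\ge e^{-1/4}w(\{u\})/(2G)$ and no replacement occurs. Division by $\pi$ cancels the probabilities of the choices. Thus the $u$-th entry of $E[4\sigma e_u]$ is the mean of $\hat g_u/G$, counted as $0$ on replacement, in a run forced to end at $u$. It differs from $g_u/G$ by at most $(\tau+\delta|g_u|)/G$. Summing over $u$ gives b). ∎

We now define the regularizer. Let $p=D\ln(2M)$ and $\alpha=p/(p+1)$. Let $\mu_u$ be the marginal of $\mu$ on $Y^{A(u)}$, a set of at most $e^p$ points. For $a\in\mathcal E_u$ put

$$N_\mu(a)=\Big(\sum_x\big(\mu_u(x)|a(x)|\big)^\alpha\Big)^{1/\alpha},\qquad\text{so that}\qquad\|a\|\le N_\mu(a)\le e\|a\|.$$

Put

$$\Theta_u(\mu)=\min\Big\{\sum_j\ln N_\mu(a_j)-\ln|\det(a_j)|\Big\},\qquad \Theta=\sum_u\Theta_u .$$

The minimum is over all bases $(a_j)$ of $\mathcal E_u$, and the determinant is that of their coefficients. It is attained, by scale invariance and (1).

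Each $\Theta_u$ is concave and upper semicontinuous on $\mathcal M$. The standard basis gives $\Theta_u\le D+1$. Hadamard's inequality and (1) give $\Theta_u\ge-(D+1)\ln(9DM)$. Hence

$$\sup\Theta-\inf\Theta\le \mathcal R:=n(D+1)\ln(9eDM). \tag{5}$$

Finally put

$$\gamma=b/20,\qquad V=243(D+1)pB^2,\qquad \eta=\gamma/(2V),\qquad T=\lceil16V\mathcal R/\gamma^2\rceil .$$

Let $\mathcal D_i$ be the product distribution on $[-b,b]^n$ in which the coordinates of level $i$ are uniform and the others have the triangular density $(b-|y|)/b^2$.

**Definition.** For $t=1,\dots,T$ the algorithm produces a penalty function $\ell_t$ on $Y^n$ as follows.

Step (i): Choose $\mu_t\in\mathcal M$ maximizing $J_t(\mu)=\Theta(\mu)-\eta\sum_{t'<t}E_\mu\ell_{t'}$. Form $z,s,m,L,F$ for $\mu_t$.

Step (ii): Draw $o$ uniformly from $[-b,b]^n$ and record the *candidate* $m+Lo$. Put $g=\nabla F(o)$. Obtain $\hat G$ from Lemma 1a) with $G=G_0$. Let

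$$S(r)=\sum_{i=1}^D\big(\nabla F(o+r\mathbf 1_i)-\nabla F(o-r\mathbf 1_i),\mathbf 1_i\big),$$

a nonnegative nondecreasing function. For $k\le j\le2k$ obtain from the oracle numbers $\hat S_j$ with $S(r_j)\le\hat S_j\le S(r_j)+4D\tau$.

Step (iii): If $\hat G\ge8D\hat S_k$, apply Lemma 1b) to $g$ with $G=\hat G$, and put $\ell_t=\sigma z_u$.

Step (iv): Otherwise take $j\in[k,2k)$ with $\hat S_{j+1}\le2\hat S_j$, and put $G=12Dk\hat S_j$. Draw levels $h,i$ and a number $\theta\in[-r_j,r_j]$ uniformly and independently. Put $c=o+\theta\mathbf 1_h$ and draw $\xi\sim\mathcal D_i$. Apply Lemma 1b) to $\nabla F(c+\xi)$. With $v$ the vertex of $A(u)$ on level $i$, put

$$\ell_t=\sigma\cdot\begin{cases}z_u&\text{if there is no such } v,\\ z_u+\operatorname{sgn}(\xi_u)\,s_uz_u&\text{if } v=u,\\ z_u+\operatorname{sgn}(\xi_v)\,(s_vz_u+s_uz_v)&\text{otherwise.}\end{cases}$$

If a step cannot be carried out, put $\ell_t=0$.

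Almost surely, $F$ is differentiable at all probed points. These points have maximum norm below $1/(4D)$.

We first show that the penalties favour the good cell.

**Theorem 3.** *Condition on the past and on $o$, and suppose that the candidate has $f>f^*+\varepsilon$. Then the expectation of $E_{\mu_t}\ell_t-E_{\mu^\circ}\ell_t$ is at least $\gamma$.*

Proof. Let $x$ be a point of the good cell and $\zeta=z(x)$. Then

$$F(o)-F(\zeta)\ge\tfrac12\big(F(o)-\lambda f^*\big)\ge\lambda\varepsilon/2. \tag{6}$$

By (3) and convexity, $|g|_1\ge\lambda G_0$. Hence $|g|_1\le\hat G\le4|g|_1$, except with probability $\delta$.

Since $|\ell_t|\le3Z$, this exception and the bias in Lemma 1b) together cost $O(Z\delta)$, which is below $b/80$. We neglect both and prove the bound $b/16$.

Put $\beta(y)=F(o+y)-F(o)-(g,y)$, a nonnegative convex function. Let $[y]$ be the sum over the levels of the largest modulus of $y$ on that level. We claim that

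$$\beta(y)\le rS(r)\qquad\text{whenever } [y]\le r,\quad r\in\{r_k,\dots,r_{2k}\}. \tag{7}$$

If $y$ is supported on level $i$, additivity gives

$$\beta(y)\le\sum_{v\text{ on level }i}\big(\beta(re_v)+\beta(-re_v)\big)=\beta(r\mathbf 1_i)+\beta(-r\mathbf 1_i)\le rS(r).$$

A general $y$ is a convex combination of such vectors, which proves (7).

*The case of Step (iii).* Here $S(r_k)\le|g|_1/(2D)$. Applying (7) to $y=-2bk\operatorname{sgn}g$ gives $F(o)-\lambda f^*\ge bk|g|_1$. By (6) and $k\ge4$,

$$(g,\zeta)\le(g,o)+F(\zeta)-F(o)\le-b|g|_1 .$$

The mean penalty is $(g,z)/(4\hat G)$. It has integral $0$ under $\mu_t$ and is at most $-b/16$ on the good cell.

*The case of Step (iv).* Here $\hat S_k>\lambda G_0/(8D)\ge8D\tau$, so $\hat S_j\le2S(r_j)$ for all $j$. In particular $\hat S_{2k}\le8D^2\lambda<2^k\hat S_k$, and the required $j$ exists.

For a probe $X=c+\xi$ we have $[X-o]\le r_{j+1}-Db$. Apply (7) to $X-o+b\operatorname{sgn}(\nabla F(X)-g)$. Convexity of $\beta$ gives $b|\nabla F(X)-g|_1\le r_{j+1}S(r_{j+1})$. Also $|g|_1<8D\hat S_k\le16D\hat S_j$. Therefore

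$$|\nabla F(X)|_1\le(16D+8Dk)\hat S_j\le G,\qquad |g|_1\le G\le24Dk\,S(r_j). \tag{8}$$

Thus Lemma 1b) applies. Both $|X|_\infty$ and $|X-o|_\infty$ are at most $4Dkb$, so (6) gives

$$(\nabla F(X),\zeta)\le F(o)-F(X)+(\nabla F(X),X)\le8Dkb\,G. \tag{9}$$

Fix $c$. For $v$ on level $i$ define

$$g^i=E_{\mathcal D_i}\nabla F(c+\xi),\qquad H_{vu}=E_{\mathcal D_i}\big[\partial_uF(c+\xi)\operatorname{sgn}\xi_v\big].$$

We may read $\partial_u$ as the right derivative, which exists everywhere. By (4), $H_{vu}=0$ for incomparable $u,v$.

Let $u\ne v$ be comparable. The triangular density has derivative $-\operatorname{sgn}(y)/b^2$, so integration by parts gives

$$H_{vu}=\frac2b\,E\big[F(c+\xi)\operatorname{sgn}\xi_u\operatorname{sgn}\xi_v\big].$$

Here $\xi_u,\xi_v$ are uniform and all other coordinates may be taken triangular, since by (4) those incomparable with $v$ do not affect the result. Hence $H$ is symmetric, and the mean penalty given $c$ is

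$$\bar\ell=\frac1{4DG}\Big(\sum_i(g^i,z)+(s,Hz)\Big). \tag{10}$$

We bound (10) at the point $x$ of the good cell. By (4), each $\partial_uF$ is additive in the variables of level $i$. With $s=s(x)$ this gives

$$(g^i,\zeta)+\sum_{v\text{ on level }i}s_v(H\zeta)_v=E_{\mathcal D_i}\Big[(\nabla F(c+\xi),\zeta)\prod_{v\text{ on level }i}(1+s_v\operatorname{sgn}\xi_v)\Big].$$

The product is a probability density with respect to $\mathcal D_i$, so (9) bounds the right side. Summing over $i$, we obtain

$$\bar\ell(x)\le2Dkb. \tag{11}$$

On the other hand, (2) gives $E_{\mu_t}\bar\ell=\operatorname{tr}H/(4DG)$. It remains to bound the trace from below.

Let $W$ have independent triangular coordinates. The function $\varphi_v(y)=E[\partial_vF(c+W)\mid W_v=y]$ is nondecreasing, and

$$E[W_v\,\partial_vF(c+W)]=\int_0^b\big(\varphi_v(y)-\varphi_v(-y)\big)\frac{y(b-y)}{b^2}\,dy\le\frac b2H_{vv}.$$

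Put $\psi(\theta)=F(o+\theta\mathbf 1_h)$ and note that $E|W_v|=b/3$. We use convexity, then Jensen's inequality given the signs on level $h$, and then additivity:

$$\frac b2\operatorname{tr}H\ge EF(c+W)-F(c)\ge\frac12\big(\psi(\theta+b/3)+\psi(\theta-b/3)-2\psi(\theta)\big).$$

This second difference equals $\int(b/3-|\theta-\theta'|)_+\,d\psi'(\theta')$. Its integral over $|\theta|\le r_j$ is therefore at least $(b^2/18)(\psi'(r_j)-\psi'(-r_j))$. Averaging over $\theta$ and $h$, and using (8), we get

$$E\operatorname{tr}H\ge\frac{b\,S(r_j)}{36Dr_j}\ge\frac{G}{3456D^3k^2}.$$

The mean of $E_{\mu_t}\bar\ell$ is thus at least $1/(13824D^4k^2)\ge7Dkb$. By (11) the expected difference is at least $5Dkb\ge b/16$. ∎

Next we show that one penalty cannot change the maximum of $J_t$ much beyond its first-order effect.

**Theorem 4.** $\max J_{t+1}\le\max J_t-\eta E_{\mu_t}\ell_t+V\eta^2$.

Proof. Write $\mu=\mu_t$ and $\ell=\ell_t$. The case $\ell=0$ is trivial. Otherwise $\ell$ depends only on $x_{A(u)}$, and $|\ell|\le2|z_u|+|z_v|$ for some $v\in A(u)$.

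Fix $\nu\in\mathcal M$ and put $\tilde\mu=(1-\rho)\mu+\rho\nu$. For small $\rho>0$, both $N_{\tilde\mu}(z_u)$ and $N_{\tilde\mu}(z_v)$ are at most $3B$.

Let $(a_j)$ be a basis attaining $\Theta_u(\tilde\mu)$, scaled so that $N_{\tilde\mu}(a_j)=1$. If $a=\sum c_ja_j$, then $|c_j|\le N_{\tilde\mu}(a)$. Otherwise replacing $a_j$ by $a$ would lower the minimum. Hence

$$\eta\ell=\chi\sum_j|a_j|,\qquad|\chi|\le\vartheta:=9B\eta\le\frac1{4p},$$

for some function $\chi$ on $Y^{A(u)}$.

Fix $j$, and put $\omega=\tilde\mu_u|a_j|$ and $\omega'=\nu_u|a_j|$. All sums below are over the support of $\omega$, which contains that of $\omega'$. We have $\sum\omega^\alpha=1$ and $\omega^{\alpha-1}\ge1$. Hölder's inequality gives

$$N_\nu(a_j)\le\Big(\sum\omega'(\omega^{\alpha-1}+\chi)\Big)\Big(\sum\omega^\alpha(1+\chi\omega^{1-\alpha})^{-p}\Big)^{1/p}.$$

Now use $\ln y\le y-1$, and $(1+y)^{-p}\le1-py+3p^2y^2$ for $|y|\le1/(4p)$. We obtain

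$$\ln N_\nu(a_j)\le\Big(\sum\omega'\omega^{\alpha-1}-1\Big)+\sum(\omega'-\omega)\chi+3p\vartheta^2 .$$

Summation over $j$ yields

$$\Theta_u(\nu)\le\Phi(\nu)+\eta(E_\nu\ell-E_{\tilde\mu}\ell)+V\eta^2,$$

where $\Phi$ is affine and $\Phi(\tilde\mu)=\Theta_u(\tilde\mu)$. The same calculation with $\mu$ in place of $\nu$ and $\chi=0$ gives $\Theta_u(\mu)\le\Phi(\mu)$.

Combine these two inequalities with weights $\rho$ and $1-\rho$. Since $J_t-\Theta_u$ is concave,

$$(1-\rho)J_t(\mu)+\rho\big(J_{t+1}(\nu)+\eta E_{\tilde\mu}\ell-V\eta^2\big)\le J_t(\tilde\mu)\le J_t(\mu).$$

Subtract $(1-\rho)J_t(\mu)$, divide by $\rho$, and let $\rho\to0$. ∎

**Theorem 5.** *With a slope oracle, the algorithm makes $O(nD^{18}\Lambda^{12})$ measurements. With probability at least $3/4$, some candidate has $f\le f^*+\varepsilon$.*

Proof. Let $T'$ be the number of steps before the first such candidate, with $T'=T$ if there is none. Sum Theorem 4 over these steps and use $\max J_{T'+1}\ge J_{T'+1}(\mu^\circ)$. By (5),

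$$\eta\sum_{t\le T'}\big(E_{\mu_t}\ell_t-E_{\mu^\circ}\ell_t-\gamma/2\big)\le\mathcal R .$$

The event $t\le T'$ is determined by the past and by the point $o$ of step $t$. Theorem 3 therefore gives $ET'\le2\mathcal R/(\eta\gamma)\le T/4$. Hence $P(T'=T)\le1/4$.

Finally, $T=O(nD^{17}\Lambda^8)$, and one step takes $O(D\Lambda^4)$ measurements. ∎

## LINEAR MINIMIZATION

A line minimization or a comparison reveals only the sign of a slope. The algorithm needs slopes at different points expressed in one common unit. We obtain the unit from distant variables of $f$ itself. That an additive structure turns an ordinal scale into a cardinal one is an old idea of utility theory [19].

Choose $\tau_0$, and then $\kappa$, as sufficiently high absolute powers of $\varepsilon/n$. Call $x$ *regular* if $f$ is differentiable at $x$ and all subgradients on $x+[-\kappa,\kappa]^n$ are within $\tau_0$ of $\nabla f(x)$ in the $\ell_1$-norm. Random points are regular with high probability, by an argument of the kind used in [4].

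**Lemma 2.** *Let $\xi$ have independent coordinates with densities at most $1/b'$, supported in a box. Let $\phi$ be convex, with subgradients of $\ell_1$-norm at most $K$, on this box enlarged by $2nr$. Then the largest $\ell_1$-distance from $\nabla\phi(\xi)$ to a subgradient on $\xi+[-r,r]^n$ has expectation at most $8Kn^2r/b'$.*

Proof. Let $N_v$ be the second difference of $\phi$ at $\xi$ in coordinate $v$, with step $2nr$. Integration in that coordinate gives $EN_v\le2K(2nr)^2/b'$.

For $|y|_\infty\le2r$, write $y$ as the mean of the vectors $ny_ve_v$. This shows that $\phi(\xi+y)-\phi(\xi)-(\nabla\phi(\xi),y)\le\frac1n\sum N_v$. As in the derivation of (8), the distance in question is at most $\frac1{nr}\sum N_v$. ∎

Apply Lemma 2 to $F/\lambda$ with $r=Z\kappa$ and use (3). It follows that, with probability at least $0.99$, all points $m+L\xi$ probed in Theorem 5 are regular.

It therefore suffices to realize the slope oracle at regular points. The actual run then agrees with a run covered by Theorem 5 until an irregular point is met.

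Proof of Theorem 1. a) At a regular point, a difference quotient with displacement of maximum norm $\kappa$ gives the slope to the required accuracy, with $\lambda=1$. We return the candidate of least value.

b) A line minimization through $x$ tells on which side of $x$ a minimizer lies. A comparison of $x$ with $x+\kappa d/|d|_\infty$ gives the sign of a difference quotient. At a regular point either query returns the sign of $(\nabla f(x),d)$, unless this number has modulus at most $\tau_0|d|_\infty$.

We keep an incumbent point. It is updated by comparison with each new candidate, or by minimization on the line joining the two. Call a point *optimal* if $f\le f^*+\varepsilon$ there. Once a candidate is optimal, so is the final answer. We may thus assume that the candidates of the preliminary stage below are not optimal. The procedure stops if its query budget is exhausted or a step of this stage cannot be carried out.

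*Finding two distant nonzero slopes.* For $\bar y\in Q'$, let $y$ be uniform in $\bar y+[-\delta,\delta]^n$, and record $y$ as a candidate. Within distance $1/(8M)$ of $Q'$, subgradients of $f$ have $\ell_1$-norm at most $8M$. By Lemma 2, all points $y$ used below are regular with probability at least $0.99$. Since $y$ is not optimal, $|\nabla f(y)|_\infty\ge\varepsilon/n$.

We find a vector $\hat g$ within $\delta$ of $\nabla f(y)/|\nabla f(y)|_\infty$ in the maximum norm, using $O(n\Lambda)$ signs. First determine the signs of the partial derivatives. Then use the directions $\pm e_u\pm e_v$ to find one whose modulus is largest up to $O(n\tau_0)$. Finally obtain the ratios of the others to it by bisection in the directions $e_v-\theta e_u$.

Do this first with $\bar y$ the centre of $Q$. Keep the point $y$ and the index $u$ of the largest modulus. Let $U$ be the set of vertices within graph distance $4$ of $u$, so that $|U|\le(\Delta+1)^4$.

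Now run the centre-of-gravity method in the variables $U$, starting from the projection of $Q'$, with the other variables equal to $1/2$. At each centre $\bar y'$ compute $\hat g$ at a perturbed point $y'$. If $|\hat g_{u'}|\ge2\delta$ for some $u'\notin U$, stop. Otherwise every $x$ in the convex hull of the good cell satisfies $(\nabla f(y'),x-y')\le-\varepsilon/2$, and hence

$$\sum_{v\in U}\hat g_v(x_v-\bar y'_v)\le-\frac{\varepsilon}{16M}+5n\delta<0 .$$

Cut by this half-space. By Grünbaum's theorem [20], a cut through the centroid leaves at most the fraction $1-1/e$ of the volume. A cube of side $1/(2M)$ always survives, so there are at most $3|U|\ln(2M)$ cuts.

After $O(n(\Delta+1)^4\Lambda^2)$ queries we thus have regular points $y,y'$ and vertices $u,u'$ at graph distance at least $5$. The slopes $\partial_uf(y)$ and $\partial_{u'}f(y')$ have known signs, and their moduli lie between $\delta\varepsilon/n$ and $8M$.

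*Measuring slopes.* Let $x$ be regular. Let $c$, with $|c|_\infty\le1$, be supported on vertices at distance at least $3$ from $u$. Let $\tilde x$ agree with $y$ on $u$ and its neighbours, and with $x$ elsewhere. No clique meeting the support of $c$ contains $u$ or a neighbour of $u$. Hence, for small $t$,

$$f\big(\tilde x+t(c-\theta e_u)\big)-f(\tilde x)=\big[f(x+tc)-f(x)\big]+\big[f(y-t\theta e_u)-f(y)\big].$$

One query at $\tilde x$ therefore gives the sign of $(\nabla f(x),c)-\theta\,\partial_uf(y)$, up to an error $\tau_0(1+|\theta|)$. Bisection in $\theta$, with $O(\Lambda)$ queries, determines

$$(\nabla f(x),c)\big/|\partial_uf(y)|$$

with error $\tau_0(n/\varepsilon)^{O(1)}$.

The same holds with $u',y'$ in place of $u,y$. The ratio of the two units is found by taking $x=y'$ and $c=e_{u'}$. Every vertex is at distance at least $3$ from $u$ or from $u'$, so any direction splits into two parts that can be measured. Applied to the direction $Lc$, this realizes the slope oracle with $\lambda=8M/|\partial_uf(y)|\ge1$.

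Theorem 5 now gives b). The total probability of failure is at most $1/4+0.02<1/3$. ∎

The orders of the numbers of queries are compared below. In the last two rows logarithmic factors are omitted, and $q$ is fixed throughout.

| Class | Queries | Source |
|---|---|---|
| general quadratic | $n^2$ values or line minimizations | [1, 2] |
| $q$-diagonal quadratic | $n$ values or line minimizations | [1] |
| general convex | $n^2$ values, and this is necessary | [3–7] |
| $q$-diagonal convex | $n$ values, line minimizations or comparisons | Theorem 1 |

## EXAMPLE

A standard Gaussian argument shows that a number of queries proportional to $n$ is needed even for a diagonal pattern.

**Theorem 6.** *Let $n\ge6$ and $\varepsilon\le1/(128\ln 20n)$. For every $\Gamma$, an algorithm with the guarantee of Theorem 1 needs more than $n/2$ queries in the worst case, even if all three kinds are allowed.*

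Proof. For $a\in Q$ consider

$$f_a(x)=\frac{|x|_2^2-2(a,x)+n}{2n}.$$

This function takes values in $[0,1]$, and $f_a(x)-f_a^*=|x-a|_2^2/(2n)$. Each answer is determined by one linear functional of $a$ chosen by the algorithm.

Let $a$ have independent normal coordinates of mean $1/2$ and variance $\sigma^2=1/(8\ln20n)$, and use the same formula when $a\notin Q$. We have $P(a\in Q)\ge0.9$, so the algorithm must succeed with probability at least $0.6$.

After at most $n/2$ functionals, $a$ is conditionally normal with variance $\sigma^2$ on a subspace of dimension $d\ge n/2\ge3$. Success requires $|x-a|_2^2\le\sigma^2d/4$. This has probability at most

$$P(\chi^2_d\le d/4)\le(e^{3/4}/4)^{d/2}<0.4,$$

a contradiction. ∎

## APPLICATIONS

Theorem 1 covers the following problems, provided the objective is convex and scaled as in the Introduction.

a) Objectives $\varphi(f(x))$, where $f$ has a band pattern and $\varphi$ is unknown and strictly increasing. Line minimizations and comparisons do not depend on $\varphi$. The accuracy is measured in terms of $f$.

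b) Discretized variational and control problems of the form $\sum_tf_t(x_t,x_{t+1})$, with $x_t$ in a box of fixed dimension, when only the total cost can be observed or compared. The number of queries is nearly linear in the horizon. The stage costs need not be convex or smooth.

c) Problems on scenario trees and networks of bounded treewidth. With function values, no bound on the degree is needed.

We have not tried to optimize the powers of $D$ and $\Lambda$, and they are too large for practical use. The proof does not show whether the arithmetic can be made polynomial, or whether the queries can be arranged in few parallel rounds. It also leaves open whether a nearly linear number of values suffices for every pattern of bounded degree.

## Summary

Let $f:[0,1]^n\to[0,1]$ be continuous and convex, with a known sparsity pattern of treewidth $w$. A randomized algorithm minimizes $f$ to accuracy $\varepsilon$, with probability at least $2/3$, using $n((w+1)\log(n/\varepsilon))^{O(1)}$ exact function values. For patterns of bounded degree, a bound of the same form holds with exact line minimizations alone or comparisons alone. For $q$-diagonal patterns all three counts are $n(q\log(n/\varepsilon))^{O(1)}$. The exponent of $n$ is optimal. The bounds concern queries and not arithmetic operations.
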